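\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\noindent
{\LARGE \textbf{The exact channel capacity of superposition in recurrent networks with random bipolar codes}}

\bigskip
\noindent{\bf Running Title:} Exact capacity of superposition
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
Vector symbolic architectures store a sequence of $M$ symbols in $N$ neurons by adding up permuted random code vectors. The theory of \citet{Frady2017} gives this operation a channel capacity of about half a bit per neuron, and later decoders have reached $1.40$ bits in simulations. Here the capacity is determined over all decoders, for the standard network with bipolar codes. It equals the whole entropy of a neuron, which is $\frac12\log_2(\pi eM/2)+o(1)$ bits for large $M$. Below this rate the entire sequence can be retrieved with probability tending to one, and above it the probability tends to zero. The threshold holds for sequences as long as a constant fraction of $N$, so the capacity grows like $\frac12\log_2N$. We also give two decoders that run in polynomial time. One retrieves $N$ ternary symbols from $N$ linear neurons, for prime $N$, which is $1.58$ bits per neuron. The other reads a memory buffer of clipped neurons with a large alphabet, and it looks back asymptotically as far as any decoder can. It retrieves $0.298$ bits per bit of storage, or $0.149\log_2N$ bits per neuron.

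\tableofcontents

\section{Introduction}

A family of connectionist models represents symbols by random vectors of high dimension and builds data structures from them by simple algebra. The family is known as \emph{vector symbolic architectures} (VSA; \citealp{Gayler2003}), and it includes holographic reduced representations \citep{Plate2003} and hyperdimensional computing (HDC; \citealp{Kanerva2009}). In HDC, a sequence is stored by permuting the code vector of each symbol according to its position and adding the results. The amount of information that survives this superposition determines how large a network must be for a given task.

\citet{Frady2017} expressed the operation as a recurrent neural network (RNN) and derived the accuracy of a readout by dot products and winner-take-all. They obtained a channel capacity of about $0.5$ bits per neuron, and they pointed out that this is far below the entropy of a neuron. Already for two superposed items the entropy is $1.5$ bits, and the gap widens as items are added. Subsequent work improved the readout by linear regression \citep{Frady2018}, iterative cancellation of crosstalk \citep{Hersche2021}, and sparse inference \citep{Kleyko2023}. The best rate we know of for this network is the $1.40$ bits per neuron measured by \citet{Kleyko2023}. The rigorous retrieval guarantees of \citet{Thomas2021} and \citet{Clarkson2023} also correspond to a bounded number of bits per neuron.

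In this study, the network and its random codebook are left unchanged, and the readout is arbitrary. We prove that the gap between capacity and entropy then closes completely. The entropy is a sharp threshold for retrieving the whole sequence, from two items up to a number of items proportional to the size of the network. The proof treats the dependence between permuted copies of a code vector exactly.

The decoder that attains the threshold is an exhaustive search. We therefore also ask what can be done in polynomial time, and we give an algebraic decoder that retrieves $\log_23$ bits per neuron from the same network.

Finally, we turn to the memory buffer of \citet{Frady2017}, in which clipped neurons gradually forget an unending input stream. For large alphabets we determine how far into the past a decoder can see, and we show that a polynomial-time decoder reaches this limit. Its rate grows without bound as the network grows.

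\section{Results}

\subsection{Storing a sequence with bipolar codes}

The network has $N$ neurons and receives tokens from an alphabet of size $D\ge2$. Its state evolves by
\begin{equation}
\bx(m)=f\big(\bW\bx(m-1)+\bPhi\mathbf a(m)\big),
\label{eqn:rnn}
\end{equation}
where $\mathbf a(m)$ is the one-hot vector of the current token and $f$ acts on each component. We use the HDC code throughout. The matrix $\bW$ is a permutation matrix, and the codebook $\bPhi\in\{-1,+1\}^{N\times D}$, with columns $\bPhi_d$, has independent uniform entries. The tokens are uniform, independent of each other, and independent of $\bPhi$. We write $a_k$ for the token that entered $k$ steps before the readout.

A \emph{decoder} is any rule, possibly randomized, that estimates tokens from $\bW$, $\bPhi$ and the present state $\bx$. Probabilities are taken over the codebook, the tokens and the decoder. If a token is retrieved with accuracy $p$, \citet{Frady2017} credit it with
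\begin{equation}
I_{item}(p)=p\log_2(pD)+(1-p)\log_2\frac{D(1-p)}{D-1}
\label{eqn:item}
\end{equation}
bits. The sum over all positions is $I_{total}$, and the channel capacity per neuron is the largest value of $I_{total}/N$. Their value of about half a bit belongs to the decoder $\hat a_k=\arg\max_d\langle\bW^k\bPhi_d,\bx\rangle$.

\subsection{Networks with linear neurons}

Let $f$ be the identity and let the network start at zero. A sequence $a=(a_0,\dots,a_{M-1})$ then produces the state
\begin{equation}
\bx(a)=\sum_{k=0}^{M-1}\bW^k\bPhi_{a_k},
\qquad\text{at the rate}\quad R=\frac{M\log_2D}{N}
\label{eqn:state}
\end{equation}
bits per neuron. Let $H_M$ be the entropy, in bits, of a sum of $M$ independent uniform signs. Thus $H_1=1$ and $H_2=1.5$, and $H_M=\frac12\log_2(\pi eM/2)+o(1)$ as $M\to\infty$.

\subsubsection{A condition on the recurrent weights}

The permutation must be able to tell positions apart. Let $\rk(\bW,M)$ be the smallest rank of $C(\bW)$ over all nonzero polynomials $C$ of degree less than $M$ with coefficients in $\{-1,0,1\}$. We require that
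\begin{equation}
\rk(\bW,M)\ge2M+\eta N
\label{eqn:rank}
\end{equation}
for some fixed $\eta>0$. A cycle of length $\ell$ has the $\ell$ distinct $\ell$-th roots of unity as eigenvalues, so it contributes at least $\ell-M$ to the rank. This covers the usual choices of $\bW$:
\begin{itemize}
\item The \emph{cyclic shift} satisfies (\ref{eqn:rank}) for all $M\le(1-\eta)N/3$.
\item For \emph{prime} $N$, the cyclic shift satisfies (\ref{eqn:rank}) for all $M\le(\frac12-\eta)N$ once $N$ is large. Indeed, a primitive $N$-th root of unity has degree $N-1$ over $\mathbb Q$, so $\rk\ge N-1$.
\item A \emph{uniformly random permutation} satisfies (\ref{eqn:rank}) with $\eta=\frac12$, with probability tending to one, whenever $M=o(N)$. It has on average $1/\ell$ cycles of length $\ell$, so $\E(N-\rk)\le M(1+\ln(N/M))=o(N)$.
\end{itemize}

\subsubsection{The channel capacity equals the entropy}

\begin{theorem}
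\label{thm:linear}
Fix $\eta,\varepsilon\in(0,1)$ and let $N\to\infty$. Let $M\ge1$, $D\ge2$ and $\bW$ depend on $N$ in any way that satisfies (\ref{eqn:rank}).
\begin{itemize}
\item[(a)] If $R\le H_M-\varepsilon$, some decoder retrieves all $M$ tokens with probability tending to $1$.
\item[(b)] If $R\ge H_M+\varepsilon$, every decoder retrieves all $M$ tokens with probability tending to $0$.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{cor:capacity}
Under (\ref{eqn:rank}), the supremum of $I_{total}/N$ over alphabet sizes and decoders is at most $H_M$ and at least $(1-o(1))H_M$.
\end{corollary}

The proofs are in Methods \ref{sec:proof1}. Two superposed items therefore carry the full $1.5$ bits per neuron. For the cyclic shift with $M=\lfloor N/4\rfloor$, the capacity is $\frac12\log_2N+O(1)$ bits per neuron, and it is reached with an alphabet of size $O(N^2)$. Part (a) also applies to small alphabets. With $D=27$ and prime $N$, almost $N/2$ letters can be retrieved without a single error, which is $2.37$ bits per neuron.

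\subsubsection{Retrieval in polynomial time}

For the cyclic shift, (\ref{eqn:state}) is a linear equation between integer polynomials modulo $z^N-1$. With three tokens it has only two independent unknowns. We show that its integer solutions are so far apart that the stored one can be found by rounding (Methods \ref{sec:proof2}).

\begin{theorem}
\label{thm:ternary}
Let $N$ be prime, let $\bW$ be the cyclic shift, and let $D=3$ and $M=N$. A deterministic decoder with running time polynomial in $N$ retrieves all $N$ tokens with probability $1-O(N^{-1/2})$. Its rate is $\log_23>1.58$ bits per neuron.
\end{theorem}

No longer sequence can be retrieved reliably from this network, because exchanging $a_0$ and $a_N$ does not change the state.

\subsection{Memory buffers with clipped neurons}

Now let $f(v)=\max(-\kappa,\min(v,\kappa))$ for an integer $\kappa\ge1$, and let $\bW$ be the cyclic shift. Each neuron has $q=2\kappa+1$ states and occupies $\log_2q$ bits of storage. The buffer is never reset. We assume that it has run for at least $N^2$ steps from an arbitrary state in $\{-\kappa,\dots,\kappa\}^N$.

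\subsubsection{The evidence held by one neuron}

Since $f$ commutes with $\bW$, the component $x_i$ is the endpoint of a clipped walk. Its steps are the $i$-th components of the vectors $\bxi_k=\bW^k\bPhi_{a_k}$, taken from the oldest to the newest. Under independent uniform steps, the uniform distribution on the $q$ states is stationary.

Consider one such walk. It starts in the uniform distribution and takes a uniform step $\xi\in\{-1,+1\}$, followed by $K$ further independent uniform steps. Let $Y_K$ consist of the endpoint and the $K$ later steps, and set
\begin{equation}
\mu_K=\E[\xi\mid Y_K],\qquad V_K=\E\mu_K^2,\qquad
\omega(t)=4\sum_{n=1,3,5,\dots}e^{-\pi^2n^2t/2}.
\label{eqn:omega}
\end{equation}
One can produce $Y_{K+1}$ from $Y_K$ by appending an independent step, so $V_K$ is nonincreasing in $K$.

\begin{lemma}
\label{lem:neuron}
Let $B$ be the set of states that the $K$ later steps carry to the observed endpoint. Then
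\begin{equation}
\mu_K=\frac{\one[\kappa\in B]-\one[-\kappa\in B]}{|B|}.
\label{eqn:mu}
\end{equation}
If $q\to\infty$ and $K/q^2\to t\in(0,\infty)$, then
\begin{equation}
V_K=(2\omega(t)+o(1))\frac{\ln q}{q^2},\qquad \E\mu_K^4=O(q^{-2}).
\label{eqn:V}
\end{equation}
\end{lemma}

The product $NV_K$ plays the role of a squared signal-to-noise ratio. The dot product in \citet{Frady2017} has a signal of order at most $1$ and a variance of order $q^2$ in each neuron, which gives $O(N/q^2)$. Knowledge of the later inputs thus gains a factor of order $\ln q$.

\subsubsection{Memory span and channel capacity}

The decoder works backwards in time. It evaluates (\ref{eqn:mu}) in every neuron from the tokens found so far, and then selects the code vector of largest likelihood (Methods \ref{sec:proof3}).

\begin{theorem}
\label{thm:buffer}
For every $t>0$ and $\varepsilon\in(0,1)$ there is a constant $\gamma$ with the following property. Let $N,q\to\infty$ with $D\ge N^\gamma$ and
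\begin{equation}
\ln D=(\omega(t)+o(1))\frac{N\ln q}{q^2}.
\label{eqn:scaling}
\end{equation}
\begin{itemize}
\item[(a)] A randomized decoder with running time polynomial in $N$ and $D$ retrieves all of the last $\lfloor(1-\varepsilon)tq^2\rfloor$ tokens with probability tending to $1$.
\item[(b)] Uniformly over $k\ge(1+\varepsilon)tq^2$, every decoder retrieves $a_k$ with probability tending to $0$, even if it is given $a_0,\dots,a_{k-1}$.
\end{itemize}
\end{theorem}

The memory span is thus $tq^2$ to first order, and the buffer returns $t\,\omega(t)\log_2q$ bits per neuron. At $t=2/\pi^2$,
\begin{equation}
t\,\omega(t)>\frac{8}{\pi^2e}>0.298 .
\end{equation}
Take this $t$, a small $\varepsilon$, and $D=\lceil N^\gamma\rceil$. Then (\ref{eqn:scaling}) holds with $q\sim\sqrt{\omega(t)N/(2\gamma)}$. For large $N$, the decoder retrieves at least $0.149\log_2N$ bits per neuron, in time polynomial in $N$.

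\section{Discussion}

\subsection{Capacity and the choice of readout}

The value of half a bit per neuron describes a readout that treats all other items as noise. Theorem \ref{thm:linear} shows that the superposition itself keeps the entire sequence, with high probability, until the entropy of the neurons is used up. The gap observed by \citet{Frady2017} is therefore the price of their simple readout.

The same holds for the resolution of a buffer. With dot products, they found that the ratio of retrieved bits to storage bits peaks at a few bits per neuron. By Theorem \ref{thm:buffer}, the ratio can be kept above $0.298$ as the resolution grows.

\subsection{Connections to the literature}

The entropy $H_M$ is the sum capacity of the binary adder channel with $M$ users \citep{Chang1979}, and the same logarithm governs coin weighing \citep{Erdos1963}. In those problems the vectors at different positions are designed or drawn independently. For fixed $M$, Theorem \ref{thm:linear} is a small variation on the classical result. Its new content is that $M$ may grow in proportion to $N$ while all positions share one codebook. The $MD$ permuted code vectors then contain only $ND$ random bits, and a rearrangement of the stored tokens competes with the true sequence. Our bound for a single collision, Lemma \ref{lem:collision}, is a form of the inequality of \citet{Halasz1977} due to \citet[Theorem 1.11]{Ferber2022}. Other work obtains efficient recovery by replacing the random codebook with an algebraic code \citep{Deng2025}, or recovers sparse analog inputs from a recurrent network through the restricted isometry property \citep{Charles2014}.

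The decoder of Theorem \ref{thm:ternary} uses the round-off method of \citet{Babai1986}, in the form found in the key generation of NTRUSign \citep{Hoffstein2003}. It needs two random ring elements to be coprime. \citet{Stehle2013} studied that event for wide Gaussian coefficients. For binary coefficients we use the level sets of \citet{Halasz1977}.

The clipped buffer is also known as an integer echo state network \citep{Kleyko2017}. Its dynamics are those of bounded synapses, whose memory has been analyzed under linear readout \citep{Fusi2007,Barrett2008}. Decoding the strongest item first is the classical method of successive cancellation. \citet{Joseph2014} used it with decaying amplitudes to reach the capacity of the Gaussian channel. In the buffer all amplitudes are equal, and the order is created by clipping. The proof of Theorem \ref{thm:buffer}(b) repeatedly applies the soft covering argument of \citet{Han1993}. To our knowledge, the logarithm in (\ref{eqn:V}) and the resulting memory span have not been derived before.

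\subsection{Limits of the theory}

All three theorems are asymptotic and assume noiseless neurons. We know no efficient decoder that attains the threshold of Theorem \ref{thm:linear}. For general alphabets, that theorem also leaves open the lengths between $N/2$ and $N$ (between $N/3$ and $N$ if $N$ is composite), although $H_M$ changes by less than one bit over this range. Theorem \ref{thm:ternary} is specific to three tokens, whereas the $1.40$ bits of \citet{Kleyko2023} were measured with five tokens in a finite network. Theorem \ref{thm:buffer} needs a large exponent $\gamma$, which we have not optimized.

\section{Methods}

\subsection{The threshold for linear networks}
\label{sec:proof1}

In this section entropies and $\varepsilon$ are measured in nats. We write $h_M=H_M\ln2$, so the two hypotheses of Theorem \ref{thm:linear} read $D^M\le e^{N(h_M-\varepsilon)}$ and $D^M\ge e^{N(h_M+\varepsilon)}$. Condition (\ref{eqn:rank}) implies $N\ge2(1+\eta)M$.

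\subsubsection{Collisions between two sequences}

For sequences $a\ne b$ we have
\[
\bx(a)-\bx(b)=\sum_dC_d(\bW)\bPhi_d,\qquad
C_d(z)=\sum_{k<M}\big(\one[a_k=d]-\one[b_k=d]\big)z^k .
\]
Call a token $d$ \emph{active} if $C_d\ne0$. The number $r$ of active tokens satisfies $2\le r\le2M$.

\begin{lemma}
\label{lem:collision}
For fixed $a\ne b$, we have $\Prob(\bx(a)=\bx(b))\le r^{-\rk(\bW,M)/2}$.
\end{lemma}

\begin{proof}
For each active $d$, choose a set $I_d$ of $\rk=\rk(\bW,M)$ linearly independent columns of $C_d(\bW)$. Fourier inversion and H\"older's inequality bound the probability by
\[
\int_{[0,1]^N}\prod_d\prod_{v\in I_d}|\cos2\pi\langle\theta,v\rangle|\,d\theta
\le\prod_d\Big(\int_{[0,1]^N}\prod_{v\in I_d}|\cos2\pi\langle\theta,v\rangle|^r\,d\theta\Big)^{1/r}.
\]
The map $\theta\mapsto(\langle\theta,v\rangle)_{v\in I_d}$ is a surjective homomorphism of tori, so it preserves the uniform distribution. The right side therefore equals $(\int_0^1|\cos2\pi s|^rds)^{\rk}$. Since $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$, the last integral is at most $\sqrt{2/(\pi r)}$.
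\end{proof}

Let $p_j$ be the distribution of a sum of $j$ independent uniform signs. Its largest value is at most $\sqrt{2/(\pi j)}$. For $v\ge0$ in its support,
\[
\frac{p_j(v+2)}{p_j(v)}=\frac{j-v}{j+v+2}\le\exp\Big(-\frac{2(v+1)}{j+1}\Big).
\]
Multiplying these ratios gives, for all integers $v$,
\begin{equation}
p_j(v)\le\sqrt{\frac2{\pi j}}\,\exp\Big(\frac{1-v^2}{2(j+1)}\Big).
\label{eqn:binomial}
\end{equation}

To prove Theorem \ref{thm:linear}(a), we exhibit a set $\mathcal T$ of sequences such that, with probability $1-o(1)$, the stored sequence is the only member of $\mathcal T$ that produces the observed state. To prove (b), we exhibit a deterministic set $\mathcal X$ with
\begin{equation}
|\mathcal X|\le e^{N(h_M+\varepsilon/2)},\qquad\Prob(\bx(a)\in\mathcal X)\to1 .
\label{eqn:X}
\end{equation}
For each codebook a decoder assigns one sequence to each state, so its probability of success is then at most $|\mathcal X|/D^M+o(1)\to0$. By passing to subsequences, we may assume that $M$ is constant or tends to infinity.

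\subsubsection{Sequences of constant length}

If $D$ is bounded, (a) follows from Lemma \ref{lem:collision} by a union bound, and the hypothesis of (b) fails for large $N$. So assume $D\to\infty$, and let $\mathcal T$ consist of the sequences with distinct tokens. Then $\Prob(a\in\mathcal T)\to1$. For $a\in\mathcal T$ the components of $\bx(a)$ are independent with distribution $p_M$, so the typical set of this distribution satisfies (\ref{eqn:X}).

For (a), fix $a\in\mathcal T$. The \emph{pattern} of $b\in\mathcal T\setminus\{a\}$ consists of the set $J$ of positions whose tokens do not occur in $a$, together with the tokens of $b$ outside $J$. The number of patterns is bounded. Lemma \ref{lem:collision} handles those with $J=\emptyset$.

For a pattern with $|J|=j\ge1$, put $\by=\bx(a)-\sum_{k\notin J}\bW^k\bPhi_{b_k}$ and condition on the code vectors of $a$. Following \citet{Gallager1965}, we bound the probability that some $b$ with this pattern collides with $a$ by
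\[
\min\Big(1,\;D^j\prod_ip_j(y_i)\Big)\le D^{j\rho}\prod_ip_j(y_i)^\rho,\qquad0<\rho<1 .
\]
Exactly $j$ tokens of $a$ are absent from $b$. Hence $\by$ is a sum of $j$ independent uniform sign vectors and a vector independent of them. For every shift $c$, H\"older's inequality gives
\[
\sum_vp_j(v)p_j(v+c)^\rho\le\sum_vp_j(v)^{1+\rho}=e^{-\rho h_j+O(\rho^2)} .
\]
The increment $h_j-h_{j-1}$ is the mutual information between a sum of $j$ signs and its first term, which is nonincreasing in $j$. As $h_0=0$, we get $jh_M/M\le h_j$, and so $j\ln D\le N(h_j-\varepsilon/M)$. The collision probability of the pattern is at most $\exp(-N(\rho\varepsilon/M-O(\rho^2)))$. This tends to zero for a small fixed $\rho$.

\subsubsection{Long sequences: typical states and the converse}

Let $M\to\infty$, and put $\alpha=\eta/2$ and $n_0=\lceil2/\alpha\rceil$. Call the alphabet \emph{large} if $D>M^{1+\alpha}$ and \emph{small} otherwise. Along a subsequence it is always one or the other.

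For a small alphabet, let $\mathcal T$ contain all sequences. For a large alphabet, let $\mathcal T$ contain those in which no token occurs more than $n_0$ times and at most $M^{1-\alpha/2}$ tokens occur more than once. A union bound and Markov's inequality give
\[
\Prob(a\notin\mathcal T)\le M^{n_0+1}/D^{n_0}+M^{1+\alpha/2}/D\to0 .
\]

Suppose that the alphabet is large and $b\in\mathcal T$. Let $\by$ be the sum of $\bW^k\bPhi_{b_k}$ over a fixed set of $m$ positions. A token that fills $n_d$ of these positions has its code vector multiplied by a matrix of norm at most $n_d$, and $\sum_dn_d^2\le n_0m$. Therefore $\E e^{\langle g,\by\rangle}\le e^{n_0m|g|^2/2}$ for all $g\in\mathbb R^N$. Expanding at $g=0$, and averaging over $g\sim\mathcal N(0,s\mathbf I)$, we obtain
\begin{equation}
\E|\by|^2\le n_0mN,\qquad
\E e^{s|\by|^2/2}\le(1-sn_0m)^{-N/2}\quad\text{if }0\le sn_0m<1 .
\label{eqn:subgauss}
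\end{equation}

For $a\in\mathcal T$, repeated tokens fill $o(M)$ positions. By (\ref{eqn:subgauss}), their contribution to $\bx(a)$ has expected squared norm $o(NM)$. The other tokens contribute a vector with independent components of second moment $M-o(M)$ and fourth moment at most $3M^2$. By Chebyshev's inequality, uniformly over $a\in\mathcal T$,
\begin{equation}
|\bx(a)|^2/(NM)\to1\quad\text{in probability.}
\label{eqn:norm}
\end{equation}

Under the hypothesis of (b), eventually $\ln D\ge(N/M)h_M\ge(1+\eta)\ln M$, so the alphabet is large. Let $\mathcal X$ be the set of $\bx\in(M+2\mathbb Z)^N$ with $|\bx|^2\le(1+\varepsilon/2)NM$. Then
\[
|\mathcal X|^{1/N}\le e^{1/2+\varepsilon/4}\sum_{v\in M+2\mathbb Z}e^{-v^2/(2M)}
\le e^{1/2+\varepsilon/4}\big(1+\sqrt{\pi M/2}\big)=e^{h_M+\varepsilon/4+o(1)} .
\]
Together with (\ref{eqn:norm}), this gives (\ref{eqn:X}) and proves (b).

\subsubsection{Long sequences: excluding the competitors}

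Assume the hypothesis of (a), fix $a\in\mathcal T$, and take $N$ large. For $b\in\mathcal T\setminus\{a\}$, let $u$ be the number of distinct tokens of $b$ that do not occur in $a$. These \emph{new} tokens are active, so $u\le r$. Put $\delta=\eta/16$.

\medskip\noindent\emph{Few new tokens: $u\le\delta M$.}
For given $r$ and $u$, the set of active tokens can be chosen in at most $D^u\binom M{r-u}$ ways. This set leaves at most $r^M$ choices for $b$, because $b_k=a_k$ when $a_k$ is inactive, and $b_k$ is active otherwise. We claim that
\[
D^u\le r^{\eta N/8},\qquad\binom M{r-u}\le r^{\eta N/8}.
\]
For the first bound, $u\ln D\le(u/M)N\ln M$. This is $o(N)$ if $u\le\sqrt M$, and it is at most $2\delta N\ln r$ otherwise. For the second, the binomial coefficient is at most $M^r=e^{o(N)}$ if $r\le\sqrt N$, and at most $2^N\le r^{\eta N/8}$ otherwise.

By Lemma \ref{lem:collision} and (\ref{eqn:rank}), each $b$ collides with $a$ with probability at most $r^{-M-\eta N/2}$. The sum over $b$, $r$ and $u$ is at most $2M(M+1)2^{-\eta N/4}\to0$.

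\medskip\noindent\emph{Many new tokens, small alphabet.}
Here $r>\delta M$ and $\rk/2\ge(1+\eta)M$. The total collision probability is at most $M^{(1+\alpha)M}(\delta M)^{-(1+\eta)M}\to0$.

\medskip\noindent\emph{Many new tokens, large alphabet.}
Let $J$ be the set of positions whose token is new and occurs only once in $b$. Put $j=|J|$ and $m=M-j$. Since $b\in\mathcal T$, we have $j\ge\delta M/2$. The code vectors used in $J$ are independent of $\bx(a)$ and of $\by=\sum_{k\notin J}\bW^k\bPhi_{b_k}$. Therefore
\begin{equation}
\Prob\big(\bx(b)=\bx(a)\mid\bx(a),\by\big)=\prod_ip_j\big(x_i(a)-y_i\big).
\label{eqn:fresh}
\end{equation}

To count the sequences with a given $m$, read the positions outside $J$ in order. At most $m/2$ of them show a new token for the first time, since each such token is repeated. Each of the others shows a token of $a$ or one already read, which allows at most $2M\le D$ choices. Since $8M/D\le D^{-\alpha/4}$, the count is at most
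\begin{equation}
\binom MmD^{j}\,2^m(2MD)^{m/2}=\binom MmD^M(8M/D)^{m/2}\le\binom MmD^{M-\alpha m/8}.
\label{eqn:count}
\end{equation}

Fix $\beta>0$ with $2n_0\sqrt\beta<1$. By (\ref{eqn:count}), at most $2^Me^{(1-\alpha\beta/8)Nh_M}$ sequences have $m\ge\beta M$. By (\ref{eqn:fresh}), each collides with probability at most $(\delta M/2)^{-N/2}=e^{-Nh_M+O(N)}$. The total tends to zero because $h_M\to\infty$.

It remains to treat $m<\beta M$. By (\ref{eqn:norm}), we may work on the event $|\bx(a)|^2\ge(1-\beta)NM$, which does not depend on $b$. Insert (\ref{eqn:binomial}) into (\ref{eqn:fresh}), and use $j\ge(1-\beta)M\ge M/2$ and
\[
|\bx(a)-\by|^2\ge(1-\sqrt\beta)|\bx(a)|^2-|\by|^2/\sqrt\beta .
\]
Then apply (\ref{eqn:subgauss}) with $s=2/(\sqrt\beta M)$. The probability that the event holds and $b$ collides with $a$ is at most
\[
\left[\sqrt{\frac{2}{\pi(1-\beta)M}}\;
\exp\Big(\frac1M-\frac{(1-\sqrt\beta)(1-\beta)M}{2(M+1)}\Big)\,
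\frac1{\sqrt{1-2n_0\sqrt\beta}}\right]^N .
\]
Recall that $e^{-h_M}\sim\sqrt{2/(\pi eM)}$. If $\beta$ is small enough in terms of $\varepsilon$ and $\eta$, this bound is at most $e^{-N(h_M-\varepsilon/2)}$. There are at most $D^M\le e^{N(h_M-\varepsilon)}$ competitors, so the total is at most $e^{-\varepsilon N/2}$. This completes the proof of Theorem \ref{thm:linear}. \qed

\subsubsection{Retrieved information}

We prove Corollary \ref{cor:capacity}, returning to bits. Fano's inequality bounds the term (\ref{eqn:item}) of position $k$ by $I(a_k;\bx\mid\bPhi)$. The tokens are independent, so
\[
I_{total}\le I(a;\bx\mid\bPhi)\le\sum_iH(x_i\mid\bPhi).
\]
Given $\bPhi$, the component $x_i$ is a sum of $M$ independent, possibly biased, signs. The entropy of such a sum is largest when all signs are unbiased \citep{Mateev1978,Shepp1981}. Hence $I_{total}\le NH_M$.

Conversely, take $D=\lfloor2^{N(H_M-\varepsilon)/M}\rfloor$, which tends to infinity. Theorem \ref{thm:linear}(a) and the bound $I_{item}(p)\ge p\log_2D-1$ give $I_{total}/N\ge(1-o(1))(H_M-\varepsilon)$. Since $H_M\ge1$ and $\varepsilon$ is arbitrary, the corollary follows. \qed

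\subsection{Decoding three tokens by rounding}
\label{sec:proof2}

\subsubsection{The decoder}

We may assume $N\ge5$. Let $\zeta$ be a primitive $N$-th root of unity. Map each integer vector $v$ to $\sum_{i=0}^{N-1}v_i\zeta^i\in\mathbb Z[\zeta]$, so that $\bW$ becomes multiplication by $\zeta$. Since $\sum_i\zeta^i=0$, the vector $\bPhi_d$ is mapped to $2X_d$. Here $X_1,X_2,X_3$ are independent copies of $X=\sum_ie_i\zeta^i$, with independent uniform $e_i\in\{0,1\}$. Put
\[
A_d=\sum_{k:\,a_k=d}\zeta^k,\qquad F=X_1-X_3,\qquad G=X_2-X_3,\qquad\Delta=F\bar F+G\bar G .
\]
As $A_1+A_2+A_3=0$, the state is mapped to $2y$ with $y=FA_1+GA_2$. Only constant vectors are mapped to zero. Hence $A_1$ and $A_2$ determine $a$ among the nonconstant sequences, and $a$ is constant with probability $3^{1-N}$.

The decoder first finds $S,T\in\mathbb Z[\zeta]$ with $SF+TG=1$. This is a system of linear equations over the integers, which can be solved in polynomial time whenever it has a solution \citep{Kannan1979}. With the unknown element $w=TA_1-SA_2\in\mathbb Z[\zeta]$, direct substitution gives
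\begin{equation}
A_1=yS+wG,\qquad A_2=yT-wF,
\label{eqn:A}
\end{equation}
and consequently
\begin{equation}
\frac{y(\bar FT-\bar GS)}{\Delta}=w-Z,\qquad Z=\frac{\bar GA_1-\bar FA_2}{\Delta}.
\label{eqn:round}
\end{equation}
The decoder computes the left side of (\ref{eqn:round}) by rational linear algebra. It rounds the coordinates in the integral basis $\zeta,\dots,\zeta^{N-1}$ and uses the result as $w$ in (\ref{eqn:A}). It succeeds if $F$ and $G$ generate the unit ideal and all coordinates of $Z$ are less than $\frac12$ in absolute value. We show that each condition fails with probability $O(N^{-1/2})$.

\subsubsection{Coprimality of the code vectors}

\begin{lemma}
\label{lem:prime}
Let $\mathfrak p$ be a nonzero prime ideal of $\mathbb Z[\zeta]$ with $N\notin\mathfrak p$, and let $Q$ be the size of its residue field $\mathbb F$. For all $c\in\mathbb F$,
\[
\Prob(X\equiv c\bmod\mathfrak p)\le1/Q+O(N^{-3/2}),
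\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
The element $\zeta$ has order $N$ in $\mathbb F$. Fix a nontrivial additive character $\chi$ of $\mathbb F$, and put $\nu(v)=(\sum_i|1-\chi(v\zeta^i)|^2)^{1/2}$. For $|z|=1$ we have $|1+z|/2\le e^{-|1-z|^2/8}$. Fourier inversion therefore bounds the probability by $Q^{-1}\sum_{v\in\mathbb F}e^{-\nu(v)^2/8}$.

The function $\nu$ is subadditive and invariant under multiplication by $\zeta$. Let $\Gamma_s=\{v:\nu(v)\le s\}$. On $\Gamma_{\sqrt N}$ we have $|\sum_i\chi(v\zeta^i)|\ge N/2$, while $\sum_v|\sum_i\chi(v\zeta^i)|^2=QN$. Hence $|\Gamma_{\sqrt N}|\le4Q/N<Q$.

Let $0<s\le\sqrt N$ and $n=\lfloor\sqrt N/s\rfloor$. A sum of at most $n$ copies of $\Gamma_s$ lies in $\Gamma_{\sqrt N}$. Its additive stabilizer is a proper subgroup of $\mathbb F$ that is invariant under $\zeta$. Since $\zeta$ generates $\mathbb F$ as a ring, the stabilizer is an ideal, so it is zero. Kneser's theorem states that $|A+B|\ge|A|+|B|-1$ for nonempty finite subsets of an abelian group whose sum has trivial stabilizer \citep[Chapter 5]{Tao2006}. Applying it repeatedly gives $n(|\Gamma_s|-1)\le4Q/N$, and so $|\Gamma_s|-1\le8QsN^{-3/2}$. Therefore
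\[
\sum_{v\ne0}e^{-\nu(v)^2/8}\le\int_0^{\sqrt N}(|\Gamma_s|-1)\frac s4e^{-s^2/8}\,ds+Qe^{-N/8}=O(QN^{-3/2}).\qedhere
\]
\end{proof}

The event $F=0$ has probability at most $2^{1-N}$. Outside it, we sort the prime ideals that could contain both $F$ and $G$ into three classes.
\begin{itemize}
\item The only prime containing $N$ is $(1-\zeta)$. It contains $F$ only if two independent $\mathrm{Bin}(N,\frac12)$ variables agree modulo $N$. This has probability $O(N^{-1/2})$.
\item Every other prime has $Q=kN+1$ for some $k\ge1$, and fewer than $N$ primes share a value of $Q$. Given $X_3$, the elements $F$ and $G$ are independent. By Lemma \ref{lem:prime}, the primes with $Q\le N^{3/2}$ contribute $O(\sum_kN/(kN)^2)=O(1/N)$.
\item All conjugates of $F$ have modulus at most $N$, so its norm is at most $N^N$. Thus $F$ lies in at most $N$ primes with $Q>N^{3/2}$. Given $X_1$ and $X_3$, each of them contains $G$ with probability $O(N^{-3/2})$.
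\end{itemize}
Hence $F$ and $G$ generate the unit ideal with probability $1-O(N^{-1/2})$.

\subsubsection{The rounding error}

Regard $X$ as a random point of the plane. Esseen's inequality bounds the probability of any unit disc by an absolute constant times the integral, over $|\theta|\le1$, of the modulus of the characteristic function \citep[Chapter 7]{Tao2006}. In that range the modulus is
\[
\prod_i|\cos(\langle\theta,\zeta^i\rangle/2)|\le e^{-N|\theta|^2/16}.
\]
A unit disc thus has probability $O(1/N)$, and a disc of radius $N^{1/8}$ has probability $O(N^{-3/4})$.

Let $\sigma_j$ be the automorphism $\zeta\mapsto\zeta^j$, for $1\le j<N$. Then $\sigma_jX$ has the distribution of $X$, and $\sigma_j\Delta=|\sigma_jF|^2+|\sigma_jG|^2$. Conditioning on $X_3$ gives $\Prob(\sigma_j\Delta\le N^{1/4})=O(N^{-3/2})$. With probability $1-O(N^{-1/2})$, all $\sigma_j\Delta$ therefore exceed $N^{1/4}$. Fix such a codebook.

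Every $v\in\mathbb Q(\zeta)$ has a unique expansion $\sum_{i=0}^{N-1}v_i\zeta^i$ with rational coefficients of sum zero, and then $\sum_iv_i^2=N^{-1}\sum_j|\sigma_jv|^2$. For $U=\bar G/\Delta$ and $U'=-\bar F/\Delta$ this gives
\[
\sum_i\big(U_i^2+(U'_i)^2\big)=\frac1N\sum_j\frac1{\sigma_j\Delta}\le N^{-1/4}.
\]
With indices taken modulo $N$, the coefficients of $Z$ are
\[
Z_i=\sum_k\big(U_{i-k}\one[a_k=1]+U'_{i-k}\one[a_k=2]\big).
\]
The terms are independent, their sum has mean zero, and their squared ranges add up to at most $2N^{-1/4}$. By Hoeffding's inequality, $\max_i|Z_i|<\frac14$ except with probability $2Ne^{-N^{1/4}/16}$. The coordinates of $Z$ in the integral basis are $Z_i-Z_0$, so they are less than $\frac12$ in absolute value. This proves Theorem \ref{thm:ternary}. \qed

\subsection{The memory span of the clipped buffer}
\label{sec:proof3}

\subsubsection{Analysis of one neuron}

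\begin{proof}[Proof of Lemma \ref{lem:neuron}]
Given $\xi$, the state just after that step lies in a fixed set $B$ with probability
\[
\big(|B|+\xi\,\one[\kappa\in B]-\xi\,\one[-\kappa\in B]\big)/q .
\]
Conditioning on the later steps and applying Bayes' rule gives (\ref{eqn:mu}).

Let $S_0=0,S_1,\dots,S_K$ be the partial sums of the later steps. As long as $\max S-\min S\le q-1$, induction on the number of steps shows that they act on a state by clipping it to $[-\kappa-\min S,\;\kappa-\max S]$ and adding $S_K$. Once the range $\max S-\min S$ reaches $q-1$, all states have merged.

Let $J$ be the number of states that have the same endpoint as $\kappa$. Then $J<q$ exactly when the range is at most $q-2$, and in that case $J=1+\max S$. By (\ref{eqn:mu}) and the symmetry between the two boundaries,
\begin{equation}
V_K=\frac2q\,\E[J^{-1};J<q],\qquad\E\mu_K^4=\frac2q\,\E[J^{-3};J<q].
\label{eqn:J}
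\end{equation}

For $1\le j<q$ put $P_j=\Prob(J\le j)$. The reflection principle gives
\begin{equation}
P_j\le\Prob(\max S<j)=\Prob(-j\le S_K<j)=O(j/q).
\label{eqn:reflection}
\end{equation}
Thus $\E[J^{-3};J<q]\le\sum_jP_j/j^3=O(1/q)$, which proves the bound on $\E\mu_K^4$.

Let $\psi(j,\ell)$ be the probability that $j-\ell<S_n<j$ for all $n\le K$. Then
\[
\psi(j,q)\le P_j\le\psi(j,q+j-1).
\]
Expand the constant function in the sine eigenvectors of the walk with two absorbing barriers. With $\theta_n=\pi n/\ell$, this gives
\[
\frac\ell j\,\psi(j,\ell)=\sum_{\substack{1\le n<\ell\\ n\text{ odd}}}2\cot(\theta_n/2)\,\frac{\sin j\theta_n}{j}\,\cos^K\theta_n .
\]
If $j=o(q)$ and $\ell\sim q$, the $n$-th term tends to $4e^{-\pi^2n^2t/2}$. Since $|\sin j\theta|\le j|\sin\theta|$, its modulus is at most $4\cos^2(\theta_n/2)|\cos\theta_n|^K$. For some $c=c(t)>0$, this is at most $4e^{-cn^2}$ when $n\le\ell/2$, and at most $(\pi n'/\ell)^2e^{-c(n')^2}$ when $n'=\ell-n<\ell/2$. The latter terms sum to $O(\ell^{-2})$. Dominated convergence now gives $P_j=(\omega(t)+o(1))j/q$, uniformly for $j\le q/\ln q$. Summing by parts, and using (\ref{eqn:reflection}) for larger $j$, we find
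\[
\E[J^{-1};J<q]=\sum_{j<q}\frac{P_j}{j(j+1)}+\frac{P_{q-1}}q
=\frac{(\omega(t)+o(1))\ln q+O(\ln\ln q)}q .
\]
With (\ref{eqn:J}), this proves (\ref{eqn:V}).
\end{proof}

\subsubsection{The likelihood of a code vector}

Take $N$ independent copies of the walk in Lemma \ref{lem:neuron}. Let $\bxi$ be the vector of their first steps, $\mathbf Y$ their observations, and $\mu_{K,i}$ their values of (\ref{eqn:mu}). For $\phi\in\{-1,+1\}^N$ define
\begin{equation}
L(\phi)=\frac{\Prob(\mathbf Y\mid\bxi=\phi)}{\Prob(\mathbf Y)}=\prod_i(1+\mu_{K,i}\phi_i),
\qquad\Lambda=\frac{NV_K}2 .
\label{eqn:L}
\end{equation}

\begin{lemma}
\label{lem:tails}
Fix $\rho\in(0,\frac18)$, and let $q\to\infty$ with $K/q^2$ tending to a positive constant. For large $q$, each of the events $L(\bxi)\le e^{(1-2\rho)\Lambda}$ and $L(\bxi)\ge e^{(1+3\rho)\Lambda}$ has probability at most $e^{-\rho^2\Lambda}$.
\end{lemma}

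\begin{proof}
Given $Y_K$, the step $\xi$ equals $\pm1$ with probability $(1\pm\mu_K)/2$. Hence, for $|s|<1$,
\[
\E(1+\mu_K\xi)^s=1+\frac{s(1+s)}2V_K+\sum_{n\ge2}\binom{1+s}{2n}\E\mu_K^{2n}.
\]
For $s=-\rho$ the binomial coefficients are negative, so $\E L(\bxi)^{-\rho}\le e^{-\rho(1-\rho)\Lambda}$. For $s=\rho$ they are summable, and $\E\mu_K^4=o(V_K)$ by (\ref{eqn:V}). So $\E L(\bxi)^\rho\le e^{(\rho+\rho^2+o(1))\Lambda}$. Markov's inequality gives both claims.
\end{proof}

\subsubsection{Removing the distant past}

We take $\gamma\ge\max(5,2\omega(t))$. Then (\ref{eqn:scaling}) gives $q^2/\ln q\le N/\ln N$ for large $N$, and hence $q^2\le N$.

Let $\mathcal M_n$ be the following model. The tokens $a_0,\dots,a_{n-1}$ are drawn uniformly without replacement. The state before they enter is uniform on $\{-\kappa,\dots,\kappa\}^N$ and independent of everything else. Given the tokens, $\bxi_0,\dots,\bxi_{n-1}$ are then independent uniform sign vectors, and the $N$ walks are independent and stationary.

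In the true network, the last $N^2$ tokens are distinct except with probability $N^4/D\to0$. Condition on this event. In each block of $q^2$ steps, a walk has range at least $q-1$ with probability bounded below by a constant, by the central limit theorem. There are at least $N$ blocks. So, except with probability $Ne^{-\Omega(N)}$, all starting states merge in every neuron, and $\bx$ is determined by $\bPhi$ and the last $N^2$ tokens.

It follows that the joint distribution of $(\bPhi,a_0,\dots,a_{N^2-1},\bx)$ is within $o(1)$, in total variation, of that under $\mathcal M_{N^2}$. It also follows that a token with $k\ge N^2$ is guessed with probability at most $1/D+o(1)$. For the other tokens we work in $\mathcal M_{N^2}$.

\subsubsection{Retrieval within the span}

Let $K=\lfloor(1-\varepsilon)tq^2\rfloor=O(N)$. By (\ref{eqn:V}) and (\ref{eqn:scaling}),
\[
\Lambda/\ln D\to\omega((1-\varepsilon)t)/\omega(t)>1 .
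\]
Choose $\rho\in(0,\frac18)$, depending only on $t$ and $\varepsilon$, so that eventually $\ln D\le(1-3\rho)\Lambda$. We also require $\gamma\ge3/\rho^2$.

The decoder treats $k=0,\dots,K-1$ in turn. When it has found $a_0,\dots,a_{k-1}$, it copies $\bx$ and advances each walk by $K-k$ further clipped steps, with random signs of its own. It then holds the observations $\mathbf Y$ of (\ref{eqn:L}) for the input $\bxi_k$, followed by exactly $K$ known steps. It outputs a token $d$ that maximizes $L(\bW^k\bPhi_d)$. All of this takes time polynomial in $N$ and $D$.

By considering the first error, it suffices to bound the error at each $k$ when the true values of $a_0,\dots,a_{k-1}$ are supplied. Condition on all $N^2$ tokens. If $d$ is not among them, then $\bPhi_d$ is independent of $\mathbf Y$, and $\E L(\bW^k\bPhi_d)=1$.

Now let $d=a_l$ with $l\ne k$. Then
\[
L(\bW^k\bPhi_d)=\prod_i\big(1+\mu_{K,i}\,\xi_{l,\tau(i)}\big),
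\]
where $\tau$ is a cyclic shift by $l-k$ places. The pairs $(\mu_{K,i},\xi_{l,i})$ are independent and identically distributed, and both entries have mean zero. When the product is expanded, a set of indices contributes to the expectation only if it is invariant under $\tau$. With $c=\E[\mu_{K,i}\xi_{l,i}]$, we obtain
\begin{equation}
\E L(\bW^k\bPhi_d)=\prod_{\text{cycles }\mathcal C\text{ of }\tau}\big(1+c^{|\mathcal C|}\big).
\label{eqn:cycles}
\end{equation}

If $l<k$, then $\xi_{l,i}$ is part of the observation, so $c=\E[\xi_{k,i}\xi_{l,i}]=0$. If $l>k$, then $\mu_{K,i}$ is a function of the endpoint and of the $K+l-k$ steps that follow $\xi_{l,i}$. Conditioning on these and applying the Cauchy--Schwarz inequality gives
\[
|c|\le\sqrt{V_KV_{K+l-k}}\le V_K .
\]
If $N$ does not divide $l-k$, then $\tau$ has no fixed point, and (\ref{eqn:cycles}) is at most $e^{NV_K^2/2}=e^{o(\Lambda)}$. Otherwise $l-k\ge N\ge q^2$. Since $\omega(s+1)\le e^{-\pi^2/2}\omega(s)$, equation (\ref{eqn:V}) gives $V_{K+l-k}\le V_{K+q^2}\le V_K/64$ for large $q$. So (\ref{eqn:cycles}) is at most $e^{NV_K/8}=e^{\Lambda/4}$ in every case.

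Apply Lemma \ref{lem:tails} to the true token and Markov's inequality to the others. The error probability at position $k$ is at most
\[
e^{-\rho^2\Lambda}+\big(D+N^2e^{\Lambda/4}\big)e^{-(1-2\rho)\Lambda}
\le e^{-\rho^2\Lambda}+e^{-\rho\Lambda}+N^2e^{-\Lambda/2}=O(N^{-3}),
\]
because $\Lambda\ge\gamma\ln N$. Summing over the $O(N)$ positions proves Theorem \ref{thm:buffer}(a).

\subsubsection{Forgetting beyond the span}

Now let $K=\lceil(1+\varepsilon)tq^2\rceil$. Then $\Lambda/\ln D$ tends to $\omega((1+\varepsilon)t)/\omega(t)\in(0,1)$. Choose $\rho\in(0,\frac18)$ so that eventually $(1+4\rho)\Lambda\le\ln(D-N^2)$. Increase $\gamma$, if necessary, so that eventually $\rho^2\Lambda\ge3\ln N$. Both choices depend only on $t$ and $\varepsilon$. Put $\Theta=e^{(1+3\rho)\Lambda}$.

A decoder might try to exploit the fact that the older inputs also come from the codebook. We exclude this by replacing them with noise, one at a time. Fix $K\le n<N^2$. By stationarity, we may generate $\mathcal M_n$ by starting one step earlier and using a fresh uniform sign vector as $\bxi_n$. In $\mathcal M_{n+1}$, the vector $\bxi_n$ is instead $\bW^n\bPhi_d$ for a uniform choice of $d$ among the $D'=D-n$ unused tokens.

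Let $\mathbf Y$ consist of the $K$ sign vectors that follow $\bxi_n$ and the positions of the walks after them. Put $\mathcal D=(\bPhi,a_0,\dots,a_{n-1},\mathbf Y)$. The final state $\bx$ is the same function of $\mathcal D$ in both models. For an unused token $d$, write $L_d=L(\bW^n\bPhi_d)$. By (\ref{eqn:L}),
\begin{equation}
\Prob_{\mathcal M_{n+1}}(\mathcal D,\;a_n=d)=\Prob_{\mathcal M_n}(\mathcal D)\,L_d/D' .
\label{eqn:density}
\end{equation}

The following expectations are under $\mathcal M_n$. Given $\mathbf Y$ and the used tokens, the $L_d$ are independent with mean one, and each $L_d\one[L_d\le\Theta]$ has variance at most $\Theta$. A change of measure and Lemma \ref{lem:tails} give
\[
\E[L_d;L_d>\Theta]=\Prob(L(\bxi)>\Theta)\le e^{-\rho^2\Lambda}.
\]
By (\ref{eqn:density}), the total variation distance between the two distributions of $\mathcal D$ is therefore
\begin{equation}
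\E\Big(1-\frac1{D'}\sum_dL_d\Big)_+\le e^{-\rho^2\Lambda}+\sqrt{\Theta/D'}
\le e^{-\rho^2\Lambda}+e^{-\rho\Lambda/2}=O(N^{-3}).
\label{eqn:tv}
\end{equation}
Also by (\ref{eqn:density}), any estimate $\hat d(\mathcal D)$ equals $a_n$ under $\mathcal M_{n+1}$ with probability
\begin{equation}
\frac1{D'}\,\E\sum_dL_d\one[\hat d=d]\le\frac\Theta{D'}+e^{-\rho^2\Lambda}=O(N^{-3}).
\label{eqn:guess}
\end{equation}

Finally, let $K\le k<N^2$. Apply (\ref{eqn:tv}) for $n=N^2-1,\dots,k+1$. This replaces $\mathcal M_{N^2}$ by $\mathcal M_{k+1}$, and it changes the distribution of $(\bPhi,a_0,\dots,a_k,\bx)$ by $O(1/N)$. In $\mathcal M_{k+1}$, the bound (\ref{eqn:guess}) with $n=k$ applies to every decoder that sees $\bPhi$, $\bx$ and $a_0,\dots,a_{k-1}$. This proves Theorem \ref{thm:buffer}(b). \qed

\end{document}
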